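# Rayleigh Quotient Iteration as Newton's Method on a Single Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tapia, Dennis, and Schäfermeyer showed that each step of Rayleigh quotient iteration (RQI) is a Newton step followed by a normalization. Their equation may have to change from step to step, and they expected that no single equation would serve. We show that one does, and that the normalization can also be dropped. For every nonscalar real symmetric matrix $A$ we give an explicit square system whose zeros are the eigenvectors. Wherever the $l_2$ normalized RQI iterate is defined, the Newton iterate of this system exists and equals it, sign included. The system is built from $|A-\rho(x)I|^{1/2}x$, where $\rho$ is the Rayleigh quotient. It is analytic where RQI is defined; discontinuities elsewhere are unavoidable if $A$ has three or more distinct eigenvalues. Near an eigenvector of a simple eigenvalue, a different choice of sign gives an analytic equation with a regular zero and vanishing second derivative there, which explains the cubic convergence. We determine locally all equations that have a regular zero at an eigenvector and Newton iterates parallel to those of RQI. None is rational. The exact equivalence extends to real two-sided RQI and to Rayleigh functional iteration for real-analytic symmetric nonlinear eigenproblems.

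**Key words.** Rayleigh quotient iteration, Newton's method, matrix square root, Rayleigh functional, algorithmic equivalence

**AMS subject classifications.** 65F15, 65H10, 65H17, 49M15

# PART I: Motivation and History

## 1. Introduction.

Of which equation is RQI the Newton iteration? This is an instance of what Tapia [14] calls the Newton's method identification problem. The answers known to us all add something to Newton's method, such as a normalization, a retraction, or a reset of the multiplier. The one that treats signs most carefully is Theorem 10.1 of Tapia, Dennis, and Schäfermeyer [15]. It applies to unit vectors, normalizes after each step, and obtains the correct sign by choosing a penalty constant that depends on the current iterate. After their Remark 13.3 those authors give their opinion that this is sharp and that there is no equivalence involving only one equation.

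We give such an equivalence, with no normalization and no restriction to unit vectors. The key is to replace the residual $(A-\rho(x)I)x$ by

$$|A-\rho(x)I|^{1/2}x .$$

We also show that, near a regular zero, this square root is forced. Our equations involve matrix functions and are meant to explain RQI, not to implement it.

### 1.1. Overview of Paper.

Part I fixes notation and reviews earlier equivalences. Part II begins in section 3 with the properties of the square root. Section 4 contains the main result, Theorem 4.3. It also shows that a single rational equation suffices if the normalization of [15] is retained. Section 5 proves that two features of the main equation, its nonisolated zeros and its discontinuities, cannot be avoided. Section 6 treats simple eigenvalues and cubic convergence, and section 7 proves uniqueness. Section 8 extends the equivalence to nonlinear and nonsymmetric problems, and section 9 concludes.

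### 1.2. Newton's Method.

Throughout, $\|\cdot\|$ is the $l_2$ norm, analytic means real-analytic, and homogeneous means positively homogeneous. Where $F'(x)$ is invertible, the Newton operator of a square system $F(x)=0$ is

$$N_F(x)=x-F'(x)^{-1}F(x).$$

The *normalized* Newton iterate is $N_F(x)/\|N_F(x)\|$. Multiplying $F$ by a constant invertible matrix does not change $N_F$.

A zero $x_*$ is *regular* if $F$ is $C^1$ near $x_*$ and $F'(x_*)$ is invertible. In that case $N_F$ is continuous near $x_*$ and

$$N_F(x)=x_*+o(\|x-x_*\|). \tag{1.1}$$

If $N_F=T$ on an open set, then on that set

$$F'(x)(x-T(x))=F(x). \tag{1.2}$$

By the chain rule, (1.2) implies

$$F(x(t))=e^tF(x(0))\quad\text{along solutions of}\quad \dot x=x-T(x). \tag{1.3}$$

### 1.3. Rayleigh Quotient Iteration.

Let $A$ be a real symmetric $n\times n$ matrix that is not a multiple of $I$. Multiple eigenvalues are allowed. Let $\Delta>0$ be the difference between its largest and smallest eigenvalues. For $x\ne0$ put

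$$\rho(x)=\frac{x^TAx}{x^Tx},\qquad B(x)=A-\rho(x)I .$$

The set $\Omega=\{x\neq0: B(x)\text{ is invertible}\}$ is open and dense, since its complement is a finite union of proper quadrics. On $\Omega$, RQI is the iteration $x_+=R(x)$, where

$$z(x)=B(x)^{-1}x,\qquad R(x)=\frac{z(x)}{\|z(x)\|}.$$

A *gap* is an open interval between consecutive distinct eigenvalues. If $x\in\Omega$, then $\rho(x)$ lies in a gap. Functions of symmetric matrices are defined spectrally, with $\operatorname{sign}0=0$. We often omit the argument $x$.

## 2. The Historical Development of Newton–RQI Equivalences.

A full history is given in [15]. We recall the contributions closest to ours.

**1979–1988 – Peters–Wilkinson, Chatelin, Tapia–Whitley.** Newton's method for the pair $(x,\lambda)$ produces a multiple of a shifted inverse iterate [11]. Resetting $\lambda$ to $\rho(x)$ and normalizing gives $\pm R(x)$ [16]. Chatelin's equation $Ax-(x^TAx)x=0$ also gives $\pm R(x)$ after normalization, apart from exceptional points; see [15, section 6].

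**1986 – Shub.** Up to sign, RQI is Newton's method on the sphere, with normalization used to return from the tangent plane [12]; see also [1]. Nguyen [8] extends this description to general constrained equations, including two-sided and nonlinear eigenproblems. Each step ends with a retraction.

**2003 – Mahony–Absil.** The continuous-time analogue of RQI is a time-scaled Newton flow, along which $\rho$ increases at a constant rate [6]. The curves in our section 3 project onto trajectories of this flow, and we claim no novelty for the curves themselves. We use their invariants and their arc length to form an equation for the discrete iteration.

**2018 – Tapia–Dennis–Schäfermeyer.** For the multiplier substitution equation

$$B(x)x+\tfrac c2(x^Tx-1)x=0, \tag{2.1}$$

the Newton iterate at a unit vector $x\in\Omega$ is $-cz/(1-c\,x^Tz)$, provided the denominator is nonzero [15, Theorem 10.1]. Its normalization is $R(x)$ for a set of constants $c$ that depends on $x$.

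Two ideas from outside the eigenvalue literature are also relevant. First, Halley's cubically convergent method is Newton's method on $f/\sqrt{|f'|}$ [2]. Our function is a matrix analogue, since up to signs it is $|B|^{-1/2}$ times the residual.

Second, a smooth vector field whose linear part at a zero is $I$ has a local linearization, unique up to a linear factor [13], [7, Lemma 2.1]. By (1.2), any smooth $T$ with $T(x_*)=x_*$ and $T'(x_*)=0$ is therefore locally the Newton operator of some function. This gives neither a formula nor a global equation, and it does not apply to $R$, which may reverse signs arbitrarily near an eigenvector. We borrow its uniqueness argument in section 7.

# PART II: Algorithmic Equivalences

## 3. The Square Root Equation.

For $x\neq0$ define

$$G(x)=|B(x)|^{1/2}x,\qquad S(x)=\operatorname{sign}B(x). \tag{3.1}$$

Both $G$ and $SG$ are continuous on $\mathbb R^n\setminus\{0\}$, analytic on $\Omega$, and homogeneous of degree one. The zeros of $G$ are the eigenvectors of $A$. On $\Omega$ the matrix $S$ is locally constant and $S^2=I$. For all $x\ne0$,

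$$G^TSG=x^TBx=0. \tag{3.2}$$

**LEMMA 3.1.** *For $x\in\Omega$ we have $\rho'(x)z=2$, $G'(x)x=G(x)$, and $\ker G'(x)=\mathbb Rz$.*

*Proof.* Since $\rho'(x)d=2(Bx)^Td/x^Tx$ and $(Bx)^Tz=x^Tx$, the first claim holds. The second is Euler's identity. In a gap,

$$\frac{d}{d\tau}|A-\tau I|^{1/2}=-\tfrac12|A-\tau I|^{1/2}(A-\tau I)^{-1}.$$

Hence

$$G'(x)d=|B|^{1/2}\left(d-\tfrac12(\rho'(x)d)\,z\right). \tag{3.3}$$

The kernel is contained in $\mathbb Rz$, and it contains $z$ because $\rho'(x)z=2$. ∎

The Newton equation $G(x)+G'(x)(x_+-x)=0$ thus reduces to $G'(x)x_+=0$. Its solutions are exactly the multiples of $R(x)$. One more scalar equation is needed to select the right multiple.

Let $x\in\Omega$, let $J$ be the gap containing $\rho(x)$, and let $m$ be its midpoint. Consider the curve

$$y(\tau;x)=|A-\tau I|^{-1/2}G(x),\qquad \tau\in J. \tag{3.4}$$

It passes through $x$ at $\tau=\rho(x)$. By (3.2), $y^T(A-\tau I)y=0$. Therefore

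$$\rho(y)=\tau,\qquad G(y)=G(x),\qquad \partial_\tau y=\tfrac12z(y).$$

The signed arc length from $y(m;x)$ to $x$ is

$$\gamma(x)=\frac12\int_m^{\rho(x)}\big\|\,|A-\tau I|^{-3/2}G(x)\big\|\,d\tau. \tag{3.5}$$

**LEMMA 3.2.** *The function $\gamma$ is analytic on $\Omega$, and $\gamma'(x)x=\gamma(x)$, $\gamma'(x)z=\|z\|$.*

*Proof.* The vector in the integrand is analytic in $(\tau,x)$ and never zero, so $\gamma$ is analytic. It is homogeneous of degree one. Since $G'(x)z=0$, only the upper limit contributes to $\gamma'(x)z$, giving

$$\gamma'(x)z=\tfrac12\big\||B|^{-1}x\big\|\,\rho'(x)z=\|z\|.\qquad∎$$

## 4. Rayleigh Quotient Iteration as Newton's Method.

Appending a scalar equation $g(x)=0$ to $G(x)=0$ gives $n+1$ equations tied by the relation (3.2). The next lemma turns them into $n$ equations without creating singular points.

**LEMMA 4.1.** *Let $S=S^T$ and $S^2=I$. For $p\in\mathbb R^n\setminus\{0\}$ and $t\in\mathbb R$ put*

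$$H(p,t)=p+\psi(p,t)Sp,\qquad \psi(p,t)=\frac{t}{\sqrt{t^2+\|p\|^2}}.$$

*If $p^TSp=0$, then $H'(p,t)$ is injective on $Z=\{(q,s):q^TSp=0\}$.*

*Proof.* Let $(q,s)\in Z$ lie in the kernel, and put $\delta=\psi'(p,t)(q,s)$. Then

$$(I+\psi S)q+\delta Sp=0.$$

The inner product with $p$ gives $p^Tq=0$. The inner product with $Sp$ then gives $\delta=0$. Since $|\psi|<1$, it follows that $q=0$. Finally $0=\delta=s\,\partial_t\psi$ and $\partial_t\psi>0$, so $s=0$. ∎

For any function $g:\mathbb R^n\setminus\{0\}\to\mathbb R$ define

$$F_g(x)=\left(I+\frac{g(x)}{\sqrt{g(x)^2+\|G(x)\|^2}}\,S(x)\right)G(x), \tag{4.1}$$

with $F_g(x)=0$ when $G(x)=0$.

**THEOREM 4.2.** *The zeros of $F_g$ are exactly the eigenvectors of $A$, and*

$$\|G(x)\|\le\|F_g(x)\|\le\sqrt2\,\|G(x)\|. \tag{4.2}$$

*Suppose $g$ is $C^1$ on $\Omega$ and $x\in\Omega$. Then $F_g'(x)$ is invertible if and only if $g'(x)z\ne0$, and in that case*

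$$N_{F_g}(x)=\frac{g'(x)x-g(x)}{g'(x)z}\,z. \tag{4.3}$$

*Proof.* The vectors $G$ and $SG$ are orthogonal and have equal length. This gives (4.2) and the statement about zeros.

Near $x\in\Omega$ we have $F_g=H(G,g)$ with $S$ constant. Write $H'$ for $H'(G(x),g(x))$. Homogeneity of $H$ gives $F_g(x)=H'\,(G(x),g(x))$. Using $G'(x)x=G(x)$, we obtain

$$\begin{aligned}
F_g'(x)d&=H'\,\big(G'(x)d,\ g'(x)d\big),\\
F_g(x)+F_g'(x)(x_+-x)&=H'\,\big(G'(x)x_+,\ g(x)+g'(x)(x_+-x)\big).
\end{aligned}$$

Differentiating (3.2) shows that both pairs on the right belong to $Z$. By Lemma 4.1, each left side vanishes exactly when the corresponding pair does. By Lemma 3.1, the first pair vanishes exactly when $d\in\mathbb Rz$ and $g'(x)d=0$. The second vanishes exactly when $x_+\in\mathbb Rz$ and $g'(x)x_+=g'(x)x-g(x)$. ∎

We can now state the main result. Set $\gamma=1$ outside $\Omega$.

**THEOREM 4.3.** *Let $A$ be a nonscalar real symmetric matrix, and let $F=F_{\gamma-1}$ be given by (3.1), (3.5), and (4.1).*

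(i) *The zeros of $F$ in $\mathbb R^n\setminus\{0\}$ are exactly the eigenvectors of $A$. The function $F$ is continuous at each of them and analytic on $\Omega$.*

(ii) *For every $x\in\Omega$ the matrix $F'(x)$ is invertible, and*

$$x-F'(x)^{-1}F(x)=\frac{(A-\rho(x)I)^{-1}x}{\|(A-\rho(x)I)^{-1}x\|}. \tag{4.4}$$

*Hence, from any starting vector, RQI and Newton's method on $F(x)=0$ generate identical iterates for as long as RQI is defined.*

*Proof.* Part (i) follows from (4.2) and Lemma 3.2. For $g=\gamma-1$ the same lemma gives $g'(x)z=\|z\|\neq0$ and $g'(x)x-g(x)=1$. Now apply (4.3). ∎

*Remark 4.4.* For $g(x)=a^Tx-1$ with $a\neq0$, the function $F_g$ involves no integral and is continuous on $\mathbb R^n\setminus\{0\}$. On $\Omega$ its Newton iterate is $z/a^Tz$, and it exists exactly when this quotient does. So RQI with a linear normalization, such as the single-component normalization of [15], is also exactly Newton's method.

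If the normalization step is retained, a small change to (2.1) already gives a single equation.

**PROPOSITION 4.5.** *Let $h(x)=(x^Tx-1)/2$ and*

$$\widehat F(x)=B(x)x-h(x)\left(\Delta^{1-2n}(\det B(x))^2+h(x)^2\right)x,\qquad x\neq0.$$

*The zeros of this rational function are exactly the unit eigenvectors. At every unit vector $x\in\Omega$ its normalized Newton iterate exists and equals $R(x)$.*

*Proof.* If $\widehat F(x)=0$, the inner product with $x$ gives $h(x)=0$, and then $Bx=0$. The converse is clear.

At a unit vector $x\in\Omega$ we follow the computation in [15], with $c=-\Delta^{1-2n}(\det B)^2<0$. We have $\widehat F(x)=Bx$ and

$$\widehat F'(x)=(I-2xx^T)B+cxx^T=(I-2xx^T)B(I-czx^T).$$

Let $\delta\le\Delta/2$ be the distance from $\rho(x)$ to the spectrum. Then $|c|\le\delta^2/\Delta\le\delta/2$ and $|x^Tz|\le1/\delta$. So $1-cx^Tz\ge1/2$, and $\widehat F'(x)$ is invertible. The Newton equation is $\widehat F'(x)x_+=cx$. Its solution $-cz/(1-cx^Tz)$ is a positive multiple of $z$. ∎

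## 5. Limits of an Exact Equivalence.

Let $v,w$ be unit eigenvectors for consecutive distinct eigenvalues $\lambda<\mu$. Direct calculation gives

$$R(\xi v+\eta w)=\frac{-\xi^3v+\eta^3w}{\sqrt{\xi^6+\eta^6}},\qquad \xi\eta\ne0. \tag{5.1}$$

Thus points arbitrarily near $v$ are sent near $-v$. By (1.1), no equation with a regular zero at $v$ reproduces $R$, with or without normalization. Formula (5.1) also shows that RQI vectors can alternate in sign forever. The statements about their convergence in [15, Theorem 4.2 and Corollaries 13.2 and 13.4] should therefore be read up to sign; we do not use them.

The next theorem shows that the rays of zeros and the discontinuities in Theorem 4.3 are dictated by RQI itself.

**THEOREM 5.1.** *Let $F:\mathbb R^n\setminus\{0\}\to\mathbb R^n$ be $C^1$ on $\Omega$ and satisfy $F'(x)(x-R(x))=F(x)$ there.*

(i) *Let $v$ be a unit eigenvector whose eigenvalue is not the largest. If $F$ is continuous at every $sv$, $s>0$, and vanishes at one of these points, then it vanishes at all of them.*

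(ii) *If $A$ has at least three distinct eigenvalues and $F$ is continuous on $\mathbb R^n\setminus\{0\}$, then $F'$ is singular somewhere in $\Omega$.*

*Proof of* (i). By (5.1), the field $x-R(x)$ on the plane of $v$ and $w$ extends analytically to the half-plane $\xi>0$. The axis $\eta=0$ is invariant, and on it $\dot\xi=\xi+1$. Letting $\eta\to0$ in (1.3) gives $F(sv)=\frac12(s+1)F(v)$ for all $s>0$.

*Proof of* (ii). Take consecutive distinct eigenvalues $\lambda_1<\lambda_2<\lambda_3$ with unit eigenvectors $v_1,v_2,v_3$. Let $O$ be the open positive octant in their span. Put

$$u=\sqrt{\lambda_3-\lambda_2}\,v_1+\sqrt{\lambda_2-\lambda_1}\,v_3 .$$

The subset of $O$ where $\rho=\lambda_2$ is $\Sigma=\{su+\eta v_2:s,\eta>0\}$, and $O\setminus\Sigma\subset\Omega$.

We first show that $F(\Sigma)$ lies in a line. The field $(\lambda_2-\rho)z$ extends analytically to $O$ without zeros. Its normalization $\widetilde R$ equals $R$ where $\rho<\lambda_2$, equals $-R$ where $\rho>\lambda_2$, and equals $v_2$ on $\Sigma$. Both fields $x\mp\widetilde R(x)$ are tangent to $\Sigma$, and both have $\dot s=s$ there. Passing to the limit in (1.3) from each side shows that $F(su+\eta v_2)/s$ is invariant under both flows on $\Sigma$. Their orbits are the level lines of $(\eta-1)/s$ and of $(\eta+1)/s$, and these two functions are local coordinates. Hence $F(su+\eta v_2)=sb$ for a constant vector $b$.

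Now let $x_0$ be any positive combination of $v_1$ and $v_3$ with $\rho(x_0)\in J=(\lambda_1,\lambda_2)$. We show that $F(x_0)\in\mathbb Rb$. Put $x_\epsilon=x_0+\epsilon v_2$ for small $\epsilon>0$, and let $\Psi=(G,\gamma-1)$. For $0<\theta\le1$ the curve $\theta y(\cdot\,;x_\epsilon)$ lies in $O$ and is unbounded at both ends of $J$. Along it $\gamma$ has positive derivative and takes every real value. So it contains a unique point $x_\epsilon(\theta)$, smooth in $\theta$, with

$$\Psi(x_\epsilon(\theta))=\theta\,\Psi(x_\epsilon),\qquad x_\epsilon(1)=x_\epsilon. \tag{5.2}$$

By Lemmas 3.1 and 3.2, $\Psi'(x)$ is injective and $\Psi'(x)(x-R(x))=\Psi(x)$. Differentiating (5.2) therefore gives $\theta\,\partial_\theta x_\epsilon(\theta)=x_\epsilon(\theta)-R(x_\epsilon(\theta))$. By (1.3),

$$F(x_\epsilon(\theta))=\theta F(x_\epsilon). \tag{5.3}$$

The length $L$ of $y(\cdot\,;x_0)$ over $[m,\lambda_2)$ is finite, because $x_0$ has no $v_2$ component. Fix $\theta$ so small that

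$$\ell:=1+\theta(\gamma(x_0)-1)>\theta L .$$

As $\epsilon\to0$ we have $\gamma(x_\epsilon(\theta))\to\ell>0$. The points $x_\epsilon(\theta)$ stay bounded, since each is within distance $|\gamma(x_\epsilon(\theta))|$ of $\theta y(m;x_\epsilon)$. They stay away from zero by (5.2) and the bound $\|G(x)\|\le\Delta^{1/2}\|x\|$.

Let $\bar x$ be a limit point. Then $G(\bar x)=\theta G(x_0)$ and $m\le\rho(\bar x)\le\lambda_2$. If $\rho(\bar x)<\lambda_2$, continuity gives $\gamma(\bar x)=\ell$, whereas (3.5) gives $\gamma(\bar x)\le\theta L$. So $\rho(\bar x)=\lambda_2$, and $\bar x$ lies in the closure of $\Sigma$. By (5.3), $\theta F(x_0)=F(\bar x)\in\mathbb Rb$.

Thus $F$ maps a two-dimensional piece of a plane in $\Omega$ into a line, and $F'$ is singular there. ∎

With exactly two distinct eigenvalues, every nonzero vector outside $\Omega$ is an eigenvector, and the function in Theorem 4.3 is continuous. Hence *an equation continuous on $\mathbb R^n\setminus\{0\}$ and satisfying (4.4) on all of $\Omega$, with $F$ of class $C^1$ there, exists if and only if $A$ has exactly two distinct eigenvalues.*

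*Remark 5.2.* The analogous assertion for a fixed shift can fail even when $n=2$. Suppose $\sigma$ is not an eigenvalue and $\sigma<\lambda<\mu$, with $v,w$ as above. Let $T(x)$ be the normalization of $(A-\sigma I)^{-1}x$. On the plane of $v$ and $w$, the field $x-T(x)$ has a saddle at $v$ or $w$. Indeed, at $w$ its linearization has eigenvalues $1$ and $1-(\mu-\sigma)/(\lambda-\sigma)<0$. The stable manifold supplies an orbit of noneigenvectors tending to $w$. Suppose $F$ is bounded near $w$, and is $C^1$ with $N_F=T$ at all nonzero noneigenvectors. Then (1.3) forces $F=0$ on that orbit. Its points are then fixed by $T$, which is impossible.

## 6. Regular Zeros and Local Cubic Convergence.

The obstructions of section 5 disappear near a simple eigenvalue if we choose the sign differently. Let $\lambda$ be simple, with unit eigenvector $v$. Let $J_\lambda$ be the largest open interval that contains $\lambda$ and no other eigenvalue. Put

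$$\xi=v^Tx,\qquad \Pi=I-vv^T,\qquad D=\{x:\xi>0,\ \rho(x)\in J_\lambda\}.$$

Let $C(\tau)$ be the restriction of $A-\tau I$ to $v^\perp$. It is invertible for $\tau\in J_\lambda$, so the functions

$$G_\perp(x)=\Pi G(x)=|C(\rho)|^{1/2}\Pi x,\qquad \zeta(x)=v+\frac{\lambda-\rho}{\xi}\,C(\rho)^{-1}\Pi x$$

are analytic on $D$. On $D\cap\Omega$ we have $\zeta=(\lambda-\rho)z/\xi$. Thus $R_v=\zeta/\|\zeta\|$ is the analytic extension to $D$ of RQI with the sign convention $v^Tx_+>0$.

**LEMMA 6.1.** *For $x\in D$ we have $G_\perp'(x)x=G_\perp(x)$ and $\ker G_\perp'(x)=\mathbb R\zeta$.*

*Proof.* The first claim is Euler's identity. The relation $G_\perp'(x)\zeta=0$ holds on $D\cap\Omega$ by Lemma 3.1, and on $D$ by continuity. Since $v^T\zeta=1$, it remains to show that a kernel vector $d\perp v$ is zero. As in (3.3), such a vector satisfies $d=\frac12(\rho'(x)d)\,C(\rho)^{-1}\Pi x$. Applying $\rho'(x)$ gives

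$$\rho'(x)d=\frac{\|\Pi x\|^2}{\|x\|^2}\,\rho'(x)d .$$

The fraction is less than one, so $\rho'(x)d=0$ and $d=0$. ∎

We now measure arc length from infinity instead of from the middle of a gap. For $x\in D$ and $0\le\theta\le1$ let

$$\tau_\theta=\lambda+\theta^2(\rho-\lambda),\qquad k(\theta,x)=(\rho-\lambda)^2\,\big\||C(\tau_\theta)|^{-3/2}G_\perp(x)\big\|^2,$$

and define

$$\gamma_v(x)=\xi-\int_0^1\frac{\theta^4k}{\xi+\sqrt{\xi^2+\theta^6k}}\,d\theta,\qquad F_v(x)=G_\perp(x)+(\gamma_v(x)-1)v. \tag{6.1}$$

**THEOREM 6.2.** *Let $\lambda$ be simple. Then $F_v$ is analytic on $D$, and $v$ is its only zero. For every $x\in D$ the matrix $F_v'(x)$ is invertible and $N_{F_v}(x)=R_v(x)$. Moreover,*

$$F_v'(v)=K:=|A-\lambda I|^{1/2}+vv^T,\qquad F_v''(v)=0 .$$

*Proof.* The integrand in (6.1) is analytic near $[0,1]\times D$, so $\gamma_v$ is analytic. It is homogeneous of degree one. If $F_v(x)=0$, then $\Pi x=0$. Hence $k=0$ and $\xi=1$, that is, $x=v$. Conversely $F_v(v)=0$.

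Let $x\in D\cap\Omega$ and write $y_\theta=y(\tau_\theta;x)$ for $\theta>0$. From (3.4),

$$v^Ty_\theta=\xi/\theta,\qquad \|\partial_\theta y_\theta\|=\theta^{-2}\sqrt{\xi^2+\theta^6k}.$$

The integrand in (6.1) is therefore $\|\partial_\theta y_\theta\|-\xi\theta^{-2}$. With $\varepsilon=\operatorname{sign}(\lambda-\rho(x))$, the length of the arc from $x$ to $y_\theta$ is $\varepsilon(\gamma(y_\theta)-\gamma(x))$. It follows that

$$\gamma_v(x)-\varepsilon\gamma(x)=\lim_{\tau\to\lambda}\left[v^Ty(\tau;x)-\varepsilon\gamma(y(\tau;x))\right],$$

where $\tau$ stays in the gap of $\rho(x)$. The right side is the same for all points of the curve (3.4), and that curve lies in $D\cap\Omega$. Differentiating along it gives $\gamma_v'(x)z=\varepsilon\|z\|$. Since $R_v=\varepsilon R$, this says $\gamma_v'(x)R_v(x)=1$. By continuity this identity holds on all of $D$.

With Lemma 6.1, it shows that $F_v'(x)$ is invertible. The Newton equations are $G_\perp'(x)x_+=0$ and $\gamma_v'(x)x_+=1$, and their solution is $R_v(x)$.

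Finally let $x=v+e$ and $A_\lambda=A-\lambda I$. Then $\rho-\lambda=e^TA_\lambda e+O(\|e\|^3)$, and $k=O(\|e\|^6)$ uniformly in $\theta$. Also

$$|C(\rho)|^{1/2}=|C(\lambda)|^{1/2}\left(I-(\rho-\lambda)C(\lambda)^{-1}\right)^{1/2}.$$

Writing $A_\lambda^\dagger$ for the pseudoinverse, we obtain

$$K^{-1}F_v(v+e)=e-\tfrac12(e^TA_\lambda e)A_\lambda^\dagger e+O(\|e\|^4). \tag{6.2}$$

This gives both derivatives. ∎

The Newton operator of an analytic function $e+Q(e)+O(\|e\|^4)$, with $Q$ homogeneous cubic, is $2Q(e)+O(\|e\|^4)$. So (6.2) yields

$$e_+=-(e^TA_\lambda e)A_\lambda^\dagger e+O(\|e\|^4).$$

The cubic rate is classical [10]. Here it follows from the standard condition for cubic convergence of Newton's method, a vanishing second derivative at the zero. No term depending on a penalty constant appears, in contrast with [15, (14.30)].

## 7. Uniqueness of the Equation.

We now ask only that the Newton iterate be parallel to the RQI iterate. The following lemma is the uniqueness argument of [7, Lemma 2.1] in the form we need.

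**LEMMA 7.1.** *Let $x_*$ be a regular zero of $F$. If a $C^1$ vector function $\varphi$ satisfies $\varphi'(x)(x-N_F(x))=\varphi(x)$ near $x_*$, then $\varphi=\varphi'(x_*)F'(x_*)^{-1}F$ near $x_*$.*

*Proof.* On a small ball about zero, $\Phi=\varphi\circ F^{-1}$ is $C^1$ and satisfies $\Phi'(p)p=\Phi(p)$. Thus $\Phi(0)=0$, and $\Phi(tp)/t$ is constant for $0<t\le1$. Letting $t\to0$ gives $\Phi(p)=\Phi'(0)p$. ∎

**THEOREM 7.2.** *Let $v$ be a unit eigenvector with eigenvalue $\lambda$, and let $x_*=sv$, $s>0$, be a regular zero of $F$. The following are equivalent.*

(a) *$N_F(x)\in\mathbb Rz(x)$ for all $x\in\Omega$ near $x_*$.*

(b) *The eigenvalue $\lambda$ is simple, and near $x_*$*

$$F(x)=M\left(\Pi\,|A-\rho(x)I|^{1/2}x+g(x)v\right) \tag{7.1}$$

*for a constant invertible matrix $M$ and a $C^1$ scalar function $g$.*

*No such $F$ is rational. If $N_F(x)=\pm R(x)$ for all $x\in\Omega$ near $x_*$, then $x_*=v$ and, near $v$, $F$ is a constant invertible matrix times $F_v$.*

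*Proof.* Assume (a). Suppose $w\perp v$ is another unit eigenvector for $\lambda$. Then

$$(w^TN_F(x))(v^Tx)=(v^TN_F(x))(w^Tx)$$

for $x\in\Omega$ near $x_*$, and by continuity for all $x$ near $x_*$. At $x=sv+tw$, (1.1) makes the left side $o(t)$ and the right side $st+o(t)$. This is impossible, so $\lambda$ is simple.

By Lemma 6.1 and continuity, $G_\perp'(x)(x-N_F(x))=G_\perp(x)$ near $x_*$. Since $G_\perp'(x_*)=|A-\lambda I|^{1/2}$, Lemma 7.1 gives

$$G_\perp=|A-\lambda I|^{1/2}F'(x_*)^{-1}F. \tag{7.2}$$

Put $g=v^TF'(x_*)^{-1}F$. Then $G_\perp+gv=KF'(x_*)^{-1}F$, which is (7.1).

Conversely, under (b) the Newton equation implies $G_\perp'(x)x_+=0$, and Lemma 6.1 gives (a).

Suppose $F$ is rational, and let $w$ be an eigenvector for an eigenvalue $\mu\ne\lambda$. By (7.2), $w^TG_\perp=|\mu-\rho|^{1/2}w^Tx$ is rational. Hence, for one choice of sign,

$$\pm\frac{x^T(\mu I-A)x}{x^Tx}$$

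is the square of a rational function. But $x^Tx$ is irreducible over $\mathbb R$ for $n\geq2$, and it does not divide the numerator because $A$ is not scalar. It therefore occurs with odd multiplicity, a contradiction.

Finally, if $N_F=\pm R$, continuity gives $\|x_*\|=1$ and $v^TN_F>0$ near $v$. So $N_F=R_v$ there. Apply Lemma 7.1 with $\varphi=F_v$. ∎

This explains why a step beyond Newton's appears in the earlier equivalences in $x$ alone. Their equations are rational, and near a regular zero at an eigenvector no rational equation can produce even the RQI directions on a full neighborhood.

## 8. Nonlinear and Nonsymmetric Eigenvalue Problems.

Let $P(\tau)$ be a real symmetric matrix function, analytic on an open interval $\mathcal I$, with $\det P\not\equiv0$. Its eigenvalues are the zeros of $\det P$. A dot now denotes $d/d\tau$.

Let $U\subset\mathbb R^n\setminus\{0\}$ be an open cone. A *Rayleigh functional* is a $C^1$ function $\rho:U\to\mathcal I$, homogeneous of degree zero, with

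$$x^TP(\rho(x))x=0,\qquad x^T\dot P(\rho(x))x\ne0. \tag{8.1}$$

On $\Omega_P=\{x\in U:\det P(\rho(x))\ne0\}$, Rayleigh functional iteration (see [5]) is

$$x_+=z/\|z\|,\qquad z=-P(\rho)^{-1}\dot P(\rho)x. \tag{8.2}$$

For $P(\tau)=A-\tau I$ this is RQI.

The square root is replaced by the solution of a linear differential equation. In each component $J$ of $\{\tau\in\mathcal I:\det P(\tau)\neq0\}$ choose a point $m$, put $S=\operatorname{sign}P(m)$, and solve

$$\dot W=\tfrac12WP^{-1}\dot P,\qquad W(m)=|P(m)|^{1/2}. \tag{8.3}$$

The solution is analytic and invertible on $J$. Let $E=P^{-1}\dot PW^{-1}$. For $\rho(x)\in J$ define

$$G(x)=W(\rho(x))x,\qquad \gamma(x)=\frac12\int_m^{\rho(x)}\|E(\tau)G(x)\|\,d\tau .$$

**THEOREM 8.1.** *Under these assumptions, let $F$ be given on $\Omega_P$ by (4.1) with $g=\gamma-1$.*

(i) *The function $F$ is $C^1$ and nonzero on $\Omega_P$. At every point of $\Omega_P$ its Jacobian is invertible and its Newton iterate is (8.2).*

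(ii) *Let $x_j\in\Omega_P$ tend to $x_*\in U$, and suppose that $\lambda=\rho(x_*)$ is a simple pole of $P^{-1}$. Then $F(x_j)\to0$ if and only if $P(\lambda)x_*=0$.*

*Proof of* (i). By (8.3), the derivative of $W^{-T}PW^{-1}$ is

$$W^{-T}\left(-\tfrac12\dot P+\dot P-\tfrac12\dot P\right)W^{-1}=0.$$

Hence $P=W^TSW$ on $J$, and $G^TSG=0$. Differentiating the equality in (8.1) in the direction $z$ gives $\rho'(x)z=2$. Also $G'(x)d=W(\rho)(d-\frac12(\rho'(x)d)z)$. So the conclusions of Lemma 3.1 hold.

Since $E(\rho(x))G(x)=-z\ne0$, the analytic function $E(\cdot)p$ has only isolated zeros for each $p$ near $G(x)$. Away from those zeros, the gradient of $\|E(\tau)p\|$ in $p$ is continuous and bounded by $\|E(\tau)\|$. Dominated convergence shows that $\gamma$ is $C^1$. The two identities of Lemma 3.2 follow as before. The proof of Theorem 4.2 uses only these facts and $G\neq0$, so (4.2) and (4.3) hold and give (i).

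*Proof of* (ii). Write $P^{-1}=Z_{-1}/(\tau-\lambda)+Z_0+\cdots$. Then

$$P(\lambda)Z_{-1}=0,\qquad Z_{-1}\dot P(\lambda)+Z_0P(\lambda)=I.$$

So the residue $Q=Z_{-1}\dot P(\lambda)$ of $P^{-1}\dot P$ is a projector onto $\ker P(\lambda)$.

We use the following result [4, Chapter 4, Theorem 4.1]. Suppose the coefficient matrix of a linear system has a simple pole at $t=0$ with residue $L$, and no two eigenvalues of $L$ differ by a positive integer. Then the system has a fundamental matrix $Y(t)t^L$ with $Y$ analytic and $Y(0)=I$.

The eigenvalues of $Q/2$ lie in $\{0,1/2\}$, so this applies to the transpose of (8.3). On each side of $\lambda$ it gives

$$W(\tau)=M_\pm\left(I-Q+|\tau-\lambda|^{1/2}Q\right)Y(\tau),$$

with $M_\pm$ constant and invertible and $Y(\tau)\to I$ as $\tau\to\lambda$. Therefore $G(x_j)\to0$ exactly when $(I-Q)x_*=0$. Now use (4.2). ∎

**COROLLARY 8.2.** *For any real square matrix $A$, two-sided RQI on real pairs $(x,y)$, with the pair normalized jointly in the $l_2$ norm, is exactly Newton's method on a single equation wherever its step is defined.*

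*Proof.* Take

$$P(\tau)=\begin{pmatrix}0&A^T-\tau I\\A-\tau I&0\end{pmatrix},\qquad U=\{(x,y):y^Tx\ne0\},\qquad\rho(x,y)=\frac{y^TAx}{y^Tx}.$$

Then (8.1) holds, and $z=\big((A-\rho I)^{-1}x,\ (A^T-\rho I)^{-1}y\big)$. Apply Theorem 8.1. ∎

Scaling $x$ and $y$ separately does not affect $\rho$, so the shifts and directions are those of Ostrowski's iteration [9]. Part (ii) of the theorem applies at every real semisimple eigenvalue of $A$.

## 9. Summary and Concluding Remarks.

For a nonscalar real symmetric matrix, RQI is Newton's method on one fixed equation at every vector where RQI is defined. The function $|A-\rho(x)I|^{1/2}x$ determines the direction of the new iterate, and an arc length determines its norm and sign. The classical sign convention forces rays of zeros and, with three or more distinct eigenvalues, discontinuities where RQI is undefined.

Near an eigenvector of a simple eigenvalue, a consistent sign gives an analytic equation with a regular zero. That equation is locally unique up to a constant matrix, and its vanishing second derivative accounts for the cubic rate. Our construction does not cover one-sided RQI for nonsymmetric matrices or the block iteration of [3].
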